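# Incompressibility of Self-Referential $K$-SAT: The One-Pass Memory Cost of Satisfiability at the Covering Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random $K$-SAT of width $K=\lceil(1+\varepsilon)\log_2N\rceil$ at the covering threshold $M=\Theta(N^{2+\varepsilon})$ is uniquely satisfiable with positive limiting probability. Fang, Li, Liu, Luo, Tong and Xu turn such a formula into an unsatisfiable companion by re-signing one clause, and show that reading few clauses cannot separate the two. We ask how much an evaluator that reads every clause is allowed to forget. We prove that a one-pass algorithm needs $(1-o(1))L$ bits or qubits of memory, where $L=MK\log_2N$ is the length of the whole formula. This holds for distinguishing a random uniquely satisfiable formula from its companion with any constant advantage, and for finding the solution with any constant probability. We also determine the full trade-off for witness information. For fixed $\theta<\alpha<1$, a $\theta L$-qubit summary of the first $\alpha M$ clauses cannot confine the solution to fewer than $2^{(1-\theta-o(1))N}$ candidates, and storing $\theta M$ clauses verbatim attains this bound. The proof rests on a matrix tail inequality for random solution sets. The results concern logarithmic width and one-way processing, and allow unlimited computation time.

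## 1 Introduction

A self-referential instance is built from its own solution. Fang et al. [1] construct such instances in random CNF of logarithmic width, where the number of solutions at the threshold is asymptotically Poisson. They take a uniquely satisfiable formula and re-sign a redundant clause so that it excludes the solution. The threshold behavior of growing-width formulas goes back to Frieze and Wormald [2]. Liu and Zhao [3] and Zhao [4] have since studied the Poisson limit and the geometry of the solutions.

The irreducibility results of [1] limit how many clauses an evaluator reads. Its authors note that an algorithm can accumulate global information over many steps, and they interpret their results as a limit on lossy compression. Their witness-entropy bound, however, becomes vacuous once the transcript has $N$ bits, while the formula has $L=\Theta(N^{2+\varepsilon}\log^2N)$ bits.

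Between these scales there appears to be room for compression. The solution has only $N$ bits, almost every clause is redundant, and one clause carries about $2^{-K}$ bits of information on the solution. A summary could also be any global function of the clauses seen so far.

Our question is therefore:

> *Can a random formula be compressed, while it is being read, without losing its satisfiability status?*

It cannot, even by one percent. The contributions are as follows.

- **Exact One-Pass Memory:** For every fixed $\theta<1$, a one-pass algorithm with $\theta L$ qubits has advantage $o(1)$ in distinguishing a random uniquely satisfiable formula from its companion. It finds the solution with probability $o(1)$. Since $L$ classical bits suffice, the leading constant is exact (Corollary 12).

- **Optimality of Memorization:** For fixed $\theta<\alpha<1$, the least witness entropy left by a $\theta L$-bit summary of the first $\alpha M$ clauses is $(1-\theta+o(1))N$. Storing $\theta M$ clauses attains it, and quantum summaries obey the corresponding list bound (Theorem 7).

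- **A Matrix Inequality for Solution Sets:** A family of tests that accepts a $2^{-\beta N}$ fraction of all assignments needs dimension $2^{(\beta-o(1))L}$ to accept a constant fraction of the solutions of a typical formula with $\alpha M$ clauses, $\alpha<1$ (Theorem 5).

- **The Law of the Companion:** The companion of a random uniquely satisfiable formula is within $o(1)$, in total variation, of an ordinary random formula conditioned on being unsatisfiable (Lemma 10).

Earlier memory bounds fall into two groups. Worst-case bounds for streaming satisfiability are due to Chitnis and Cormode [5] and Vu [6], and non-redundancy characterizes the space for fixed constraint languages up to a logarithmic factor [7, 8]. These arguments use designed instances, in which later constraints probe a chosen earlier one. Random clauses provide no such probe.

Average-case bounds follow the work of Raz on parity learning [9]. Garg, Kothari and Raz [10] treat random constraints, with sublinear memory bounds for resilient predicates and $\Omega(NK)$ for $K$-sparse parities. Recent papers settle the order of the memory for parity learning with noise [11], with quantum memory [12], and with many passes [13]. These bounds tolerate many more samples than ours, but determine the memory only up to a constant factor at best. Brown et al. [14] prove that extensive memorization is necessary for certain prediction tasks. We know of no earlier result that determines the leading term of the memory for random satisfiability.

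## 2 Preliminaries

### 2.1 The Logarithmic-Width Ensemble

Fix $\varepsilon,\lambda>0$ and put
$$K=\lceil(1+\varepsilon)\log_2N\rceil,\quad p=2^{-K},\quad q=1-p,\quad M=\Big\lfloor\frac{N\ln2-\ln\lambda}{-\ln q}\Big\rfloor,\quad L=MK\log_2N.$$
Then
$$Mp=N\ln2+O(1),\qquad Mp^2=O(N^{-\varepsilon}),\qquad 2^Nq^M\to\lambda .$$

Let $\Omega$ be the set of $2^K\binom NK$ clauses on $K$ distinct variables. Under the law $\mathsf P$, the formula $F=(C_1,\dots,C_M)$ has independent uniform clauses. For large $N$ we have $|\Omega|\le N^K/2$, so a clause fits in $K\log_2N$ bits and $F$ fits in $L$ bits.

Write $Q_C\subseteq\{0,1\}^N$ for the subcube falsifying $C$, $S(F)$ for the solution set, and $X=|S(F)|$. Binary entropy is denoted $h_2$. For assignments at Hamming distance $d$, put
$$\rho(x,y)=\rho_N(d)=\binom{N-d}{K}\Big/\binom NK\le(1-d/N)^K.$$
A random clause is falsified by both with probability $p\rho$, so
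$$\mathbb P[x,y\text{ both satisfy }C]=1-2p+p\rho\le q^2e^{p\rho/q}.\tag{1}$$

Let $J$ be the number of variables that a random clause shares with a fixed set of at most $K$ variables. Summing over subsets of that set gives, for $z\ge0$,
$$\mathbb P[J\ge j]\le2^K(K/N)^j,\qquad \mathbb E(1+z)^J\le(1+zK/N)^K.\tag{2}$$

A clause slot is *redundant* if deleting it leaves the solution set unchanged. We use three results of [1, Sections 4.1 and 4.2].

**Fact 1.**

1. If $c_N=N\ln2+O(1)$, then $2^{-N}\sum_{d=1}^N\binom Nd e^{c_N\rho_N(d)}=1+o(1)$.
2. Under $\mathsf P$, $X$ converges in law to $\operatorname{Poisson}(\lambda)$, and $\mathbb E[X(X-1)]\to\lambda^2$.
3. Conditional on $X=1$, with probability $1-o(1)$ at least $M-N\log N$ slots are redundant.

### 2.2 Unique, Companion, and Planted Laws

Let $\mathsf U_j=\mathsf P(\,\cdot\mid X=j)$.

The *companion law* $\mathsf C$ is defined as follows. Draw $F\sim\mathsf U_1$ with solution $s$, choose a uniform redundant slot, and replace its clause by the clause on the same variables that $s$ falsifies. The result is unsatisfiable. If no slot is redundant, an event of probability $o(1)$, output a fixed unsatisfiable formula.

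Under the *planted law* $\mathsf P^*$, the assignment $s$ is uniform and the clauses are independent and uniform among those that $s$ satisfies. The pair $(F,s)$ then has probability $\mathsf P(F)\mathbf 1\{s\in S(F)\}/\mathbb EX$. By Fact 1,
$$\mathsf U_1(F,s)\le O(1)\,\mathsf P^*(F,s).\tag{3}$$

### 2.3 Summaries and One-Pass Evaluation

Fix $0<\alpha<1$ and let $n=\lfloor\alpha M\rfloor$. Write $F=G\wedge D$, where $G$ consists of the first $n$ clauses. Put
$$\bar Z=\mathbb E|S(G)|=2^Nq^n=\Theta(2^{(1-\alpha)N}).$$

**Definition 1 (summary and evaluator).** An *$m$-qubit summary* assigns to every $G\in\Omega^n$ a density matrix $T_G$ of dimension $2^m$. It is *classical* if all these matrices are diagonal. An *$(\alpha,m)$-evaluator* consists of a summary and a measurement of $T_G$ that may depend arbitrarily on $D$. The summary and the measurement may share classical coins independent of the input, but no entanglement.

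A *one-pass algorithm with $m$ qubits* reads $C_1,\dots,C_M$ in order. At each step it applies to its memory an arbitrary quantum channel that depends on the index and the clause. For every $\alpha$, such an algorithm is an $(\alpha,m)$-evaluator.

All error terms below are uniform over evaluators, so shared coins may be fixed. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms.

## 3 Equidistribution Below the Threshold

This section shows that the solutions of $G$ falsify almost every clause with frequency close to $p$. The leading constant in our results requires the exceptional clauses to have density about $N^{-K}$, which a second-moment estimate does not provide.

Let $Z_t(Q)$ be the number of points of $Q$ satisfying $C_1,\dots,C_t$.

**Lemma 2 (uniform upper bound).** With probability $1-o(1)$, for all $t\le n$ and all subcubes $Q$ of codimension at most $2K$,
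$$Z_t(Q)\le(1+1/K)|Q|q^t.\tag{4}$$

*Proof.* Choose $b\in(0,1/2)$ with $h_2(b)<1-\alpha$ and put $b'=-\log_2(1-b)$. Fix $0<c<\min\{\varepsilon,b'\}/2$ and let $k=\lfloor N^c\rfloor$.

Fix assignments $y_1,\dots,y_j$ with $j<k$, and set $\chi(x)=\min\{1,\sum_i\rho(x,y_i)\}$. A clause conditioned to be satisfied by every $y_i$ is falsified by $x$ with probability at least $p(1-\chi(x))$. Given that all $y_i$ satisfy the first $t$ clauses, $x$ therefore does so with probability at most
$$(q+p\chi(x))^t\le q^t\exp\{(\alpha N\ln2+O(1))\chi(x)\}.$$

We average the exponential over $x\in Q$, according to the distance $d$ from $x$ to the nearest $y_i$. The uniform law on $Q$ has density at most $4^K$ relative to the uniform law on the cube.

- The range $d\le bN$ contributes $O(k4^K2^{(h_2(b)-1+\alpha)N})$.
- If $bN<d<(1/2-1/K)N$, then $\chi\le kN^{-b'}$. By Hoeffding's inequality, this range contributes at most $k4^K\exp\{-2N/K^2+O(N^{1+c-b'})\}$.
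- In the remaining range $\chi\le e^2kp$, so the exponential is $1+O(kNp)=1+O(N^{-c})$.

The average is thus $1+O(N^{-c})$. Adding one point at a time gives
$$\mathbb E\,Z_t(Q)^k\le\big((1+O(N^{-c}))|Q|q^t\big)^k.$$
By Markov's inequality, (4) fails with probability at most $e^{-k/(2K)}$. There are only $e^{O(\log^2N)}$ pairs $(t,Q)$. ∎

**Definition 2 (regular formula).** Fix $0<\delta<1/4$. A clause is *close* to $G$ if it shares more than $(1-\delta)K$ variables with some clause of $G$. A formula $G\in\Omega^n$ with supports $e_1,\dots,e_n$ is *spread* if
$$\sum_{i,j\le n}\big(2^{|e_i\cap e_j|}-1\big)\le n^2/K.$$
It is *regular* if it is spread, satisfies (4) at $t=n$ for all subcubes of codimension at most $2K$, and satisfies
$$Z_n(Q)\ge(1-1/K)|Q|q^n\tag{5}$$
for the whole cube and for every $Q=Q_C$ with $C$ not close to $G$.

**Lemma 3 (regularity).** Under $\mathsf P$, the formula $G$ is regular with probability $1-o(1)$. Moreover, $\mathbb E[\,|S(G)|;\ G\text{ not regular}]=o(\bar Z)$.

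*Proof.* By (2), the sum in Definition 2 has mean $O(n2^K+n^2K^2/N)=o(n^2/K)$. Hence $G$ is spread with probability $1-o(1)$. Given Lemma 2, it remains to prove (5).

Fix $Q$, either the whole cube or some $Q_C$. Let $J_t$ count the variables of $C_t$ that $Q$ fixes. Call step $t$ *good* if
$$\text{(4) holds for all subcubes at time }t-1,\qquad Z_{t-1}(Q)\ge\tfrac12|Q|q^{t-1},\qquad J_t\le(1-\delta)K.$$
On a good step put $\zeta_t=Z_{t-1}(Q\cap Q_{C_t})/Z_{t-1}(Q)$, and otherwise put $\zeta_t=0$.

The set $Q\cap Q_{C_t}$ is empty or is a subcube of size $|Q|p2^{J_t}$ and codimension at most $2K$. Hence $\zeta_t\le4p2^{J_t}$ and $\zeta_t\le4N^{-\delta}$. Conditional on the earlier clauses, $\mathbb E\zeta_t\le p$, and (2) gives $\mathbb E\zeta_t^2=O(p^2)$.

Let $a=N^{c'}$ with $0<c'<\min\{\delta,\varepsilon/2\}$. Since $a\zeta_t=o(1)$, the conditional mean of $(1-\zeta_t)^{-a}$ is at most $1+ap+O(a^2p^2)\le q^{-a}e^{O(a^2p^2)}$. Therefore
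$$\mathbb E\prod_{i\le t}\Big(\frac q{1-\zeta_i}\Big)^a\le e^{O(a^2Mp^2)}\le2.$$
By Markov's inequality and a union bound, with probability $1-o(1)$ we have $\prod_{i\le t}(1-\zeta_i)\ge(1-1/K)q^t$ for all $t\le n$ and all such $Q$.

Suppose this event and the event of Lemma 2 both hold, and let $Q$ be as in (5). By induction on $t$, every step is good and $Z_t(Q)=|Q|\prod_{i\le t}(1-\zeta_i)$. This proves (5).

Finally, (5) for the whole cube shows that regular formulas contribute $(1-o(1))\bar Z$ to $\mathbb E|S(G)|=\bar Z$. ∎

## 4 Incompressibility of the Solution Set

### 4.1 Restrictive Tuples of Solutions

A single solution says little about the formula. We show that
$$r=\lceil2^KK\ln N\rceil$$
random solutions reveal almost all of it. The identity behind the leading constant is
$$rN=(1+o(1))L.\tag{6}$$

Call a tuple $\mathbf x=(x_1,\dots,x_r)$ of assignments *restrictive* if a uniform $G'\in\Omega^n$ satisfies
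$$\mathbb P[G'\text{ is spread and }x_1,\dots,x_r\in S(G')]\le N^{-(1-4\delta)Kn}.\tag{7}$$
This is a property of the tuple alone.

**Lemma 4 (almost all solution tuples are restrictive).** Fix $0<\gamma<1$. For all large $N$ and every regular $G$, the fraction of tuples in $S(G)^r$ that are not restrictive is less than $\gamma^r$.

*Proof.* Suppose otherwise, and sample $\mathbf x$ uniformly from the non-restrictive tuples in $S(G)^r$. Let $\mu$ be uniform on $S(G)$. Let $\nu_i$ be the conditional law of $x_i$ given $x_1,\dots,x_{i-1}$, and put $\bar\nu=r^{-1}\sum_i\nu_i$.

The chain rule gives $\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|\mu)\le r\ln(1/\gamma)$. By convexity and Markov's inequality, with probability at least $3/4$,
$$\mathrm{KL}(\bar\nu\|\mu)\le4\ln(1/\gamma).\tag{8}$$

Since $(1-z)e^z\le1$, for each clause $C$ the sequence
$$\mathbf 1\{x_1,\dots,x_i\text{ satisfy }C\}\exp\Big\{\sum_{j\le i}\nu_j(Q_C)\Big\}$$
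is a supermartingale. Let $\mathcal R$ be the set of clauses that are satisfied by all $x_i$ and have $\bar\nu(Q_C)\ge(1-\delta)p$. Each clause lies in $\mathcal R$ with probability at most $e^{-(1-\delta)pr}$. Hence, with probability at least $3/4$,
$$|\mathcal R|\le4N^{-(1-\delta)K}|\Omega|.\tag{9}$$

Fix an outcome $\mathbf x$ satisfying (8) and (9). Let $\mathcal N$ be the set of clauses close to $G$. By (2), its density in $\Omega$ is at most $n2^K(K/N)^{(1-\delta)K}$. Thus $\mathcal R\cup\mathcal N$ has density at most $N^{-(1-2\delta)K}$. Every other clause satisfied by all $x_i$ belongs to
$$\mathcal B=\{C\notin\mathcal N:\bar\nu(Q_C)<(1-\delta)p\}.$$

We claim that every spread $G'$ has fewer than $\delta n$ slots in $\mathcal B$. Suppose it has $u\ge\delta n$ such slots, with supports $e'_i$, and let $V(x)$ count those falsified by $x$. Regularity of $G$ gives $\mathbb E_\mu V\ge(1-O(1/K))up$. Since $G'$ is spread, it also gives
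$$\mathbb E_\mu V^2\le(1+O(1/K))\,p^2\sum_{i,j}2^{|e'_i\cap e'_j|}\le(1+O(1/K))\,u^2p^2.$$

By Chebyshev's inequality, the set $E=\{V<(1-\delta/2)up\}$ has $\mu(E)=O(1/K)$. The entropy inequality
$$\bar\nu(E)\ln\frac1{\mu(E)}\le\mathrm{KL}(\bar\nu\|\mu)+\ln2$$
and (8) give $\bar\nu(E)=o(1)$. Hence $\mathbb E_{\bar\nu}V\ge(1-\delta/2-o(1))up$, which contradicts the definition of $\mathcal B$. This proves the claim.

A spread $G'$ satisfied by all $x_i$ therefore has more than $(1-\delta)n$ slots in $\mathcal R\cup\mathcal N$. This has probability at most
$$2^nN^{-(1-2\delta)(1-\delta)Kn}\le N^{-(1-4\delta)Kn}.$$
So $\mathbf x$ is restrictive, contrary to how it was sampled. ∎

### 4.2 A Matrix Inequality for Solution Sets

We now count pairs consisting of a formula and a tuple of its solutions. Counting common neighbors in this way goes back to Kővári, Sós and Turán [15], and setting a high moment against the number of memory states is central to Raz's method [9]. The unrestricted $r$-th moment is too large here, because of formulas with unusually many solutions. Lemma 4 lets us count restrictive tuples only.

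**Theorem 5 (matrix tail bound).** Fix $\beta>0$ and $0<\gamma<1$. Let $A_x$, for $x\in\{0,1\}^N$, be Hermitian matrices of dimension $2^m$ with
$$0\preceq A_x\preceq I,\qquad 2^{-N}\sum_xA_x\preceq2^{-\beta N}I.$$
Put $\bar A_G=|S(G)|^{-1}\sum_{x\in S(G)}A_x$. For all large $N$, uniformly in $m$ and the matrices,
$$\mathsf P\big[G\text{ is regular and }\|\bar A_G\|\ge\gamma\big]\le2^{\,m-(\beta-5\delta)L}.$$

*Proof.* Write $A_{\mathbf x}=A_{x_r}\cdots A_{x_1}$. Since $\sum_xA_x^2\preceq2^{(1-\beta)N}I$, summing over one coordinate at a time gives
$$\sum_{\mathbf x}\|A_{\mathbf x}\|_2^2\le2^m2^{(1-\beta)Nr}.\tag{10}$$

Let $\mathcal E$ be the event in the theorem, and let $G\in\mathcal E$. The average of $A_{\mathbf x}$ over $S(G)^r$ is $\bar A_G^{\,r}$, which has norm at least $\gamma^r$. Each product has norm at most one. By Lemma 4 with $\gamma/2$, non-restrictive tuples contribute at most $\gamma^r/2$ to this norm. The triangle and Cauchy–Schwarz inequalities therefore give
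$$\sum_{\substack{\mathbf x\in S(G)^r\\ \text{restrictive}}}\|A_{\mathbf x}\|_2^2\ \ge\ \frac{\gamma^{2r}}4|S(G)|^r\ \ge\ \frac{\gamma^{2r}}4(\bar Z/2)^r.$$

Take expectations over $G$, and use (7) and (10):
$$\mathsf P[\mathcal E]\cdot\frac{\gamma^{2r}}4(\bar Z/2)^r\le N^{-(1-4\delta)Kn}\,2^m2^{(1-\beta)Nr}.$$
Since $\bar Z=\Theta(2^{(1-\alpha)N})$ and $Kn\log_2N=(\alpha+o(1))L$, equation (6) yields
$$\log_2\mathsf P[\mathcal E]\le m+(\alpha-\beta)L-(1-4\delta)\alpha L+o(L)\le m-(\beta-5\delta)L.\qquad∎$$

Diagonal projections $A_x$ describe $2^m$ lists, each with at most $2^{(1-\beta)N}$ assignments. In that case the theorem says that about $2^{\beta L}$ lists are needed before one of them captures a constant fraction of a typical solution set. This is also, to leading order in the exponent, the number of formulas with $\beta M$ clauses.

### 4.3 The Summary Given a Solution

For a summary $T$, let $\sigma_x=\mathbb E[T_G\mid x\in S(G)]$. This is the state of the summary under $\mathsf P^*$ when $s=x$.

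We use the smoothing lemma of Datta and Renner [16]. It states that if a density matrix satisfies $\sigma\preceq B+\Delta$ with $B,\Delta\succeq0$, then there is an $\omega$ with $0\preceq\omega\preceq B$, $\operatorname{Tr}\omega\le1$ and $\|\sigma-\omega\|_1\le4\sqrt{\operatorname{Tr}\Delta}$.

**Theorem 6 (domination by one state).** Fix $0\le\theta<\beta$. For every summary with $m\le\theta L$, there are a density matrix $\tau$ and matrices $\omega_x$ such that
$$0\preceq\omega_x\preceq2^{\beta N}\tau,\qquad\operatorname{Tr}\omega_x\le1,\qquad2^{-N}\sum_x\|\sigma_x-\omega_x\|_1=o(1).$$

*Proof.* Put $t=2^{\beta N}$, and write $Y_+$ for the positive part of a Hermitian matrix $Y$. The minimax theorem gives
$$\min_\tau\,2^{-N}\sum_x\operatorname{Tr}(\sigma_x-t\tau)_+=\max_{0\preceq A_x\preceq I}\Big(2^{-N}\sum_x\operatorname{Tr}A_x\sigma_x-t\,\Big\|2^{-N}\sum_xA_x\Big\|\Big).$$

The expression on the right is negative unless the $A_x$ satisfy the hypothesis of Theorem 5. In that case choose $\delta$ with $5\delta<\beta-\theta$. For every fixed $\gamma$, Lemma 3 and Theorem 5 give
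$$2^{-N}\sum_x\operatorname{Tr}A_x\sigma_x=\frac1{\bar Z}\,\mathbb E\sum_{x\in S(G)}\operatorname{Tr}A_xT_G\le o(1)+2\big(\gamma+2^{(\theta-\beta+5\delta)L}\big).$$
Since $\gamma$ is arbitrary, the minimum is $o(1)$.

Take a minimizing $\tau$. Apply the smoothing lemma to each $\sigma_x$ with $B=t\tau$ and $\Delta=(\sigma_x-t\tau)_+$, and average using concavity of the square root. ∎

## 5 From Incompressibility to Memory Lower Bounds

For a block $D$ of $k$ clauses, put $\xi_x(D)=q^{-k}\mathbf 1\{x\in S(D)\}$. This is the density of the block when $x$ is planted. For a uniform block with $k\le M-n$,
$$\mathbb E\,\xi_x(D)=1,\qquad2^{-N}\xi_x(D)=O(2^{-\alpha N}).\tag{11}$$

### 5.1 Witness Information

**Theorem 7 (memorization is optimal).** Fix $0\le\theta<\alpha<1$ and $\eta>0$. Let $F\sim\mathsf U_1$ have solution $s$, and consider summaries of $G$ with at most $\theta L$ qubits.

1. A list of at most $2^{(1-\theta-\eta)N}$ assignments, obtained by measuring the summary alone, contains $s$ with probability $o(1)$.
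2. An evaluator that also sees $D$ outputs $s$ with probability $o(1)$.
3. The minimum of the Shannon entropy $H(s\mid T)$ over classical summaries $T$ is $(1-\theta+o(1))N$. Storing the first $\lfloor\theta M\rfloor$ clauses attains it.

*Proof.* By (3), it suffices to prove the first two statements under $\mathsf P^*$. Apply Theorem 6 with $\theta<\beta<\min\{\alpha,\theta+\eta\}$. Replacing $\sigma_x$ by $\omega_x$ changes each success probability by $o(1)$.

For a measurement $(\Pi_\Lambda)$ indexed by lists,
$$2^{-N}\sum_\Lambda\sum_{x\in\Lambda}\operatorname{Tr}\Pi_\Lambda\omega_x\le2^{(\beta-\theta-\eta)N}\sum_\Lambda\operatorname{Tr}\Pi_\Lambda\tau=o(1).$$
For measurements $(\Pi^D_x)$ indexed by assignments, (11) gives
$$\mathbb E_D\sum_x2^{-N}\xi_x(D)\operatorname{Tr}\Pi_x^D\omega_x=O(2^{(\beta-\alpha)N})=o(1).$$

For the third statement, apply the first to the list of assignments whose posterior probability is at least $2^{-(1-\theta-\eta)N}$. This gives $H(s\mid T)\ge(1-\theta-\eta-o(1))N$ for every $\eta>0$.

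Conversely, the first $\lfloor\theta M\rfloor$ clauses have at most $N2^{(1-\theta)N}$ solutions with probability $1-o(1)$. This holds under $\mathsf P$ by Markov's inequality, and hence under $\mathsf U_1$. Those solutions include $s$, which proves the matching upper bound. ∎

The restriction $\alpha<1$ is necessary, since a summary of the entire formula could be the solution itself. On the other hand, additional clauses do not lower the cost of recovery when they are summarized separately.

**Corollary 8 (separate summaries).** Fix $\alpha,\theta<1$ and an integer $k$. Let $k$ parties hold blocks of $\lfloor\alpha M\rfloor$ clauses, planted independently with the same uniform $s$. Each sends a summary of its own block to a referee. If the summaries have prescribed sizes totaling at most $\theta L$ qubits, the referee finds $s$ with probability $o(1)$.

*Proof.* Put $\eta=(1-\theta)/(4k)$ and round each size up to a multiple of $\eta L$. Theorem 6 then applies to the parties with exponents $\beta_i$ satisfying $\sum_i\beta_i\le\theta+2k\eta<1$. Up to average trace distance $o(1)$, the joint state given $s=x$ is dominated by $2^{N\sum_i\beta_i}\bigotimes_i\tau_i$. The success probability is at most $o(1)+2^{N(\sum_i\beta_i-1)}$. ∎

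### 5.2 Detecting a Planted Solution

An evaluator might detect a solution without being able to name it. We next exclude this. The weighted norm in the proof is the one used for quantum privacy amplification by Renner [17].

**Lemma 9 (planting is undetectable).** Fix $0\le\theta<\alpha<1$. The acceptance probabilities of an $(\alpha,m)$-evaluator with $m\le\theta L$ under $\mathsf P$ and $\mathsf P^*$ differ by $o(1)$.

*Proof.* Write $D=D_1\wedge D_2$, where $D_2$ consists of the last $K2^K$ clauses. Let $\mathsf P'$ be the law in which $G$ and $D_1$ are planted and $D_2$ is uniform.

The density of $\mathsf P'$ relative to $\mathsf P$ is $Z/\mathbb EZ$, where $Z=|S(G\wedge D_1)|$ and $\mathbb EZ\to\infty$. By (1) and Fact 1, $\mathbb E[Z(Z-1)]\le(1+o(1))(\mathbb EZ)^2$. Hence $d_{\rm TV}(\mathsf P',\mathsf P)=o(1)$, and it remains to compare $\mathsf P'$ with $\mathsf P^*$.

Choose $\beta>\theta$ and $b\in(0,1/2)$ with $\beta+h_2(b)<\alpha$. Take $\tau$ and $\omega_x$ from Theorem 6, and put $w_x=2^{-N}\xi_x(D_1)$. For uniform $D$, the difference in acceptance probabilities is at most
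$$\mathbb E\Big\|\sum_xw_x(\xi_x(D_2)-1)\sigma_x\Big\|_1\le\mathbb E\|Y\|_1+o(1),\qquad Y=\sum_xw_x(\xi_x(D_2)-1)\omega_x.$$

Let $B=\tau+\sum_xw_x\omega_x$, which depends only on $D_1$ and has $\mathbb E\operatorname{Tr}B\le2$. With inverses taken on the support of $B$, Hölder's inequality gives
$$\|Y\|_1^2\le\operatorname{Tr}B\cdot\|B^{-1/4}YB^{-1/4}\|_2^2.\tag{12}$$

Define $\Gamma(x,y)=\operatorname{Tr}(B^{-1/2}\omega_xB^{-1/2}\omega_y)$. The relations $\omega_x\preceq2^{\beta N}B$ and $\sum_xw_x\omega_x\preceq B$ imply
$$0\le\Gamma(x,y)\le2^{\beta N},\qquad\sum_xw_x\Gamma(x,y)\le1.$$
By (1), the covariance of $\xi_x(D_2)$ and $\xi_y(D_2)$ is at most $e^{2K\rho(x,y)}-1$. Hence
$$\mathbb E_{D_2}\|B^{-1/4}YB^{-1/4}\|_2^2\le\sum_{x,y}w_xw_y\Gamma(x,y)\big(e^{2K\rho(x,y)}-1\big).$$

Pairs at distance greater than $bN$ contribute $O(K(1-b)^K)\sum_yw_y$. By (11), the other pairs contribute at most
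$$O\big(e^{2K}2^{(h_2(b)+\beta-\alpha)N}\big)\sum_yw_y.$$
Both coefficients are $o(1)$, and $\mathbb E\sum_yw_y=1$. Now (12) and Cauchy–Schwarz give $\mathbb E\|Y\|_1=o(1)$. ∎

### 5.3 The Self-Referential Pair

The companion is defined using the solution it excludes. Nevertheless, its distribution retains no detectable trace of that step.

**Lemma 10 (law of the companion).** $d_{\rm TV}(\mathsf C,\mathsf U_0)\to0$.

*Proof.* Let $W$ count the assignments that falsify exactly one slot. Under $\mathsf P$, $\mathbb EW=(\lambda+o(1))Mp\to\infty$.

For $x\ne y$, put $v=1-2p+p\rho(x,y)$. Both are counted by $W$ with probability at most
$$M^2p^2v^{M-2}+Mp\,v^{M-1}=(1+o(1))(Mp)^2v^M.$$
Summing gives $\mathbb E[W(W-1)]\le(1+o(1))(Mp)^2\,\mathbb E[X(X-1)]$. By Fact 1, $W/\mathbb EW\to1$ in $L^2$.

Discard the uniquely satisfiable formulas with fewer than $M-N\log N$ redundant slots, which removes mass $o(1)$. Suppose $F'$ is a companion of a remaining formula $F$. The solution of $F$ is counted by $W(F')$ and identifies the altered slot. That slot had one of at most $2^K$ sign patterns. The remaining mass at $F'$ is therefore at most
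$$\frac{2^KW(F')\,\mathsf P(F')}{\mathsf P[X=1]\,(M-N\log N)}=(1+o(1))\frac{W(F')}{\mathbb EW}\,\mathsf U_0(F').$$
Since $\mathsf P[X=0]$ is bounded away from zero, $W/\mathbb EW\to1$ in $L^1(\mathsf U_0)$. Thus $\sum_{F'}(\mathsf C(F')-\mathsf U_0(F'))_+=o(1)$. ∎

Lemma 9 controls only the mean of $X$ given the evaluator's output. To control its whole distribution, we iterate a size-bias coupling of the kind used in Poisson approximation [18].

**Theorem 11 (incompressibility of satisfiability).** Fix $0\le\theta<\alpha<1$ and integers $i,j\ge0$. The acceptance probabilities of an $(\alpha,m)$-evaluator with $m\le\theta L$ under $\mathsf U_i$ and $\mathsf U_j$ differ by $o(1)$. The same holds for $\mathsf U_1$ and $\mathsf C$.

*Proof.* Define a random map $\Phi$ on formulas. Choose a uniform assignment $z$, and replace each clause that $z$ falsifies by an independent uniform clause that $z$ satisfies. This map sends $\mathsf P$ to $\mathsf P^*$. Given shared coins, it acts on each slot separately. Preceding an evaluator by $\Phi$ therefore costs no memory.

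Let $F\sim\mathsf P$. The expected number of its solutions destroyed by $\Phi$ is at most $\mathbb EX\cdot M(p/q)^2=o(1)$. Also $z\notin S(F)$ with probability $1-o(1)$. Hence $X(\Phi F)\ge X(F)+1$ with probability $1-o(1)$.

Both sides of this inequality converge in law to $1+\operatorname{Poisson}(\lambda)$, because $\mathsf P^*$ has density $X/\mathbb EX$. They are integers, so they are equal with probability $1-o(1)$. Since $\mathsf P^*(\,\cdot\mid X=\ell+1)=\mathsf U_{\ell+1}$, it follows that
$$d_{\rm TV}(\Phi\mathsf U_\ell,\mathsf U_{\ell+1})\to0\qquad\text{for every fixed }\ell.\tag{13}$$

Take any sequence of evaluators, and pass to a subsequence along which $a_\ell=\lim\mathsf U_\ell[\text{accept}]$ exists for every $\ell$. Precede the evaluators by $k$ independent applications of $\Phi$. By (13), the limiting acceptance probabilities under $\mathsf P$ and $\mathsf P^*$ are
$$e^{-\lambda}\sum_\ell\frac{\lambda^\ell}{\ell!}a_{\ell+k}\qquad\text{and}\qquad e^{-\lambda}\sum_\ell\frac{\lambda^\ell}{\ell!}a_{\ell+k+1}.$$
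Lemma 9 makes these equal for every $k\ge0$.

Put $d_\ell=a_{\ell+1}-a_\ell$, and let $R$ be the left shift on bounded sequences. We have shown that $e^{\lambda R}d=0$. The operator $e^{\lambda R}$ has the inverse $e^{-\lambda R}$, so $d=0$ and all $a_\ell$ are equal. This argument applies to every subsequence, which proves the first assertion. Lemma 10 gives the second. ∎

**Corollary 12 (exact one-pass memory).** Fix $0<\gamma<1$. For each of the following tasks, the least memory of a one-pass algorithm, classical or quantum, is
$$(1-o(1))\,MK\log_2N.$$

1. Distinguishing $\mathsf U_1$ from $\mathsf C$ with advantage at least $\gamma$.
2. Finding the solution of $F\sim\mathsf U_1$ with probability at least $\gamma$.

*Proof.* Storing the formula takes at most $L$ bits and solves both tasks. For any fixed $\theta<1$, choose $\alpha\in(\theta,1)$. Theorems 11 and 7 then rule out memory $\theta L$. ∎

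In particular, the lower bound applies to every bounded-error one-pass algorithm that decides the self-referential promise family of [1].

## 6 Discussion

### 6.1 Limited Reading vs. Limited Memory

The table compares the restriction studied in [1] with the present one.

| Dimension | Limited reading [1] | Limited memory |
|---|---|---|
| Access | Selected clauses | Every clause, once |
| Retained information | A transcript | Any classical or quantum state |
| Cost of deciding | $\Theta(M)$ classical queries | $(1-o(1))L$ bits or qubits |
| Witness entropy given $m$ bits | At least $N-m$ | $N(1-m/L)+o(N)$ at best, in the range of Theorem 7 |

Witness information and decision behave differently. The best achievable information about the solution grows linearly with the size of the summary. The advantage in deciding stays $o(1)$ until the summary is essentially as long as the clauses it replaces.

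### 6.2 The Scope of the Lower Bound

The success probability $o(1)$ in Theorem 7(2) cannot be improved to $2^{-\Omega(N)}$. Put $\eta=2(\ln K)/K$, guess that the first $\lceil\eta N\rceil$ variables are false, and store only the clauses that this guess does not satisfy. Under $\mathsf P$, a clause is stored with probability at most $(1-\eta/2)^K\le1/K$. Thus at most $2M/K$ clauses are stored, except with probability $e^{-\Omega(M/K)}$.

Under $\mathsf U_1$ the solution is uniform, and a correct guess determines it from the stored clauses. This algorithm therefore succeeds with probability $2^{-o(N)}$ using only $O(L/K)$ bits. Consequently, an argument that always yields exponentially small success cannot establish even an $\Omega(L)$ bound.

Three extensions remain open. We do not determine the memory for two or more passes. For a single planted stream of $CM$ clauses with $C>1$, we do not know whether $(1-o(1))L$ bits are still needed, since Corollary 8 covers only separate summaries. Finally, Section 3 uses $N2^{-K}\le N^{-\varepsilon}$, so constant width would need a different argument.

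## 7 Conclusion

At the covering threshold of the logarithmic-width ensemble, a one-pass evaluator needs essentially as much memory as the formula occupies. This remains true with unlimited computation, with quantum memory, and when only a constant advantage is required. The reason is that about $2^KK\ln N$ random solutions of a subcritical formula reveal almost all of its description. Each bit of information about the solution therefore costs about $2^KK\ln N$ bits of summary, which is the rate achieved by storing clauses unchanged.
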